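# Pricing Every Window of $n$ I.I.D. Days after a Bounded Relative-Entropy Shift Takes $\exp(\Theta(\sqrt n))$ Pre-Specified Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2026) price threshold incentives for any subset of $n$ days from one trajectory law, obtained by tilting no-offer history to match a few pilot moments. If the offer moves the law by at most $A$ in relative entropy, their analysis bounds the population-level error in every award probability by $\sqrt{A/2}$. We determine how far other moments can lower this error. The no-offer days are i.i.d. on a fixed finite set, $A$ is fixed and $n\to\infty$. The $d$ features are arbitrary but chosen before the pilot, and the error is the worst case over responses, windows and thresholds.

With $d=o(n)$, the moments leave as much ambiguity as no pilot at all. For all $d$ between $n^{\omega(1)}$ and $\exp(o(\sqrt n))$, the best features leave the same positive limiting ambiguity: that of a perturbed normal variable whose mean and variance alone are known. For small $A$, the best tilt in this range improves $\sqrt{A/2}$ by the factor $\sqrt{1-2/\pi}\approx0.60$ and no more. With $d=\exp(s\sqrt n)$, the ambiguity is $(1+o(1))A/\log s$ as $s\to\infty$. Every sufficiently small fixed error therefore takes $\exp(\Theta(\sqrt n))$ moments. The lower bounds hold for every way of using the moments.

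## 1 Introduction

A delivery platform that promises riders a prize for reaching a threshold must predict how many of them will reach it. The prediction is hard because the promise changes behaviour. Records of weeks without an offer are plentiful but do not show the response, and randomized weeks show it but are scarce.

Wu et al. (2026) combine the two sources. They measure a few feature means in a short pilot and take the law closest to history, in relative entropy, that has those means. An operator may then name any of the $2^n$ windows of days and any threshold, and the award probability is read from the same corrected law. Their main correction uses two features and their window-aware variant uses four.

Even an infinite pilot leaves an error, which they call the *synthetic term*. Their Lemma 4 bounds it by Pinsker's inequality, applied to the relative entropy that the features fail to explain. This suggests adding features until the term is small. We show what that costs when the response is controlled, as in their lemma, by relative entropy alone.

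**Contributions.** For i.i.d. no-offer days, a fixed relative-entropy bound, features fixed before the pilot and $n\to\infty$, we prove the following.

(i) The exact limiting ambiguity left by the best $d$ features, both for $d=o(n)$ and on the long plateau $n^{\omega(1)}\le d\le\exp(o(\sqrt n))$. For small responses this gives the exact factor by which the bound of Wu et al. can be improved (Proposition 1).

(ii) The decay beyond the plateau, with its leading constant (Proposition 2).

(iii) Matching upper and lower bounds $\exp(\Theta(\sqrt n))$ on the number of moments needed for a small fixed error (Corollary 1). Under a bound on the density ratio or the $\chi^2$ divergence, polynomially many moments are known to suffice. To our knowledge, no superpolynomial lower bound was known for relative entropy.

## 2 Requests and the moment-matched correction

**Request.** A trajectory $z=(z_1,\dots,z_n)$ lists daily completions. The no-offer law is $p_0=\nu^{\otimes n}$, where $\nu$ is a fixed law supported on $K\ge2$ integers. Let $\xi_i$ be $z_i$ standardized to mean zero and variance one, and let $b=\max|\xi_i|$. A request names a nonempty window $W\subseteq\{1,\dots,n\}$ and a threshold $t$. Its award event is $\{Y_W\ge t\}$, where

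$$Y_W=|W|^{-1/2}\sum_{i\in W}\xi_i .$$

Two laws are compared on the worst request:

$$\|P-P'\|=\max_{W,t}\,|P(Y_W\ge t)-P'(Y_W\ge t)| .$$

This is the largest difference in the expected cost of a unit prize.

**Response and correction.** One offer law $P$ serves all requests, and it lies in

$$\mathcal P_A=\{P:\mathrm{KL}(P\Vert p_0)\le A\}.$$

A feature map $\phi$ is any function from trajectories to $\mathbb R^d$, $d\ge1$. It may depend on $n$, $\nu$ and $A$, but not on $P$. The corrected law, or *tilt*, $Q=Q_\phi(P)$ minimizes $\mathrm{KL}(Q\Vert p_0)$ subject to $\mathbb E_Q\phi=\mathbb E_P\phi$. It satisfies (Csiszár, 1975)

$$\mathrm{KL}(P\Vert p_0)=\mathrm{KL}(P\Vert Q)+\mathrm{KL}(Q\Vert p_0).\tag{1}$$

**Error and ambiguity.** The synthetic error of the best $d$ features, and the ambiguity that the best $d$ features leave, are

$$e_n(d)=\inf_\phi\sup_{P\in\mathcal P_A}\|P-Q_\phi(P)\|,\qquad D_n(d)=\inf_\phi\sup_{\substack{P,P'\in\mathcal P_A\\ \mathbb E_P\phi=\mathbb E_{P'}\phi}}\|P-P'\| .$$

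Every method that sees only the $d$ moments has worst-case error at least $D_n(d)/2$. Reporting the midpoint of the consistent values of each award probability attains this bound. By Eq. (1) the tilt lies in $\mathcal P_A$, and by Pinsker's inequality its error is at most $\sqrt{A/2}$. Hence

$$\tfrac12D_n(d)\le e_n(d)\le\min\bigl\{D_n(d),\sqrt{A/2}\bigr\}.\tag{2}$$

## 3 The synthetic term with few and with many moments

**A one-dimensional benchmark.** For $j\in\{0,2\}$, let $G_j(A)$ be the supremum of $|R[t,\infty)-R'[t,\infty)|$. It is taken over all $t$ and all laws $R,R'$ on $\mathbb R$ that have relative entropy at most $A$ with respect to $N(0,1)$ and share their first $j$ moments. Thus $G_0$ is the ambiguity without a pilot, and $G_2$ is the ambiguity when the mean and variance are known.

**Proposition 1 (Two plateaus).** *Fix $\nu$ and $A>0$, let $d=d_n$, and let $n\to\infty$.*

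*(i) Few moments. If $d=o(n)$, then $D_n(d)\to G_0(A)$.*

*(ii) Many moments. If $\log d=o(\sqrt n)$, then $\liminf D_n(d)\ge G_2(A)>0$. If also $\log d/\log n\to\infty$, then $D_n(d)\to G_2(A)$.*

*(iii) Small responses. As $A\to0$, every limit point of $e_n(d)$ equals $(1+o(1))\sqrt{A/2}$ under the condition of (i). Under the two conditions of (ii), every limit point equals*

$$(1+o(1))\sqrt{1-2/\pi}\,\sqrt{A/2}.$$

*The lower bound in this formula needs only $\log d=o(\sqrt n)$.*

Part (i) covers any fixed number of features. The proof of (iii) shows that, on windows of growing length, the $n$ daily means already attain the factor $\sqrt{1-2/\pi}$.

**Proposition 2 (Decay beyond the plateau).** *Fix $\nu$ and $A>0$. For fixed $s>0$, let $d=\lfloor e^{s\sqrt n}\rfloor$ and $n\to\infty$. Every limit point of $D_n(d)$ equals*

$$(1+o(1))\,\frac{A}{\log s}\qquad\text{as }s\to\infty .$$

**Corollary 1 (Number of moments).** *Let $d_n^\star(\varepsilon)$ be the least $d$ with $e_n(d)\le\varepsilon$. For fixed $\nu$, $A$ and $0<\varepsilon<G_2(A)/2$,*

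$$d_n^\star(\varepsilon)=\exp\bigl(\Theta(\sqrt n)\bigr).$$

*As $\varepsilon\to0$, every limit point of $n^{-1/2}\log d_n^\star(\varepsilon)$ lies between $e^{(1/2-o(1))A/\varepsilon}$ and $e^{(1+o(1))A/\varepsilon}$. With the midpoint rule in place of the tilt, every limit point equals $e^{(1/2+o(1))A/\varepsilon}$.*

The proofs are in Appendices A–D.

**Why exactly two moments survive.** Moving a small mass $\eta$ out by $x$ standard deviations costs about $\eta x^2$ in relative entropy. A combination of features that approximates an award indicator on all of $\mathcal P_A$ must therefore have a mean that grows at most quadratically in $x$. Along a random window, that mean is an analytic function of $x$, of size $O(\sqrt d)$ on a disc whose radius is of order $\sqrt n$. When $\log d=o(\sqrt n)$, the quadratic bound extends in the limit from the real line to the whole plane. Liouville's theorem then leaves only a quadratic polynomial.

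**Dependent days.** The exponential lower bound extends to any no-offer law $\alpha p_0+(1-\alpha)p_1$, with $\alpha>0$ fixed and $p_1$ arbitrary. By joint convexity, the map $P\mapsto\alpha P+(1-\alpha)p_1$ sends $\mathcal P_{A/\alpha}$ into the ball of radius $A$ around this law. It preserves equality of moments and multiplies distances by $\alpha$. So $\exp(o(\sqrt n))$ features leave limiting ambiguity at least $\alpha G_2(A/\alpha)$.

**What avoids the lower bound.** Features chosen after the response law is known behave differently. While some award probability is wrong by more than $\varepsilon$, add its indicator as a feature. By Eq. (1) and Pinsker's inequality, each addition lowers $\mathrm{KL}(P\Vert Q)$ by at least $2\varepsilon^2$, so $A/(2\varepsilon^2)$ features suffice. This is the known greedy argument (Della Pietra et al., 1997; Trevisan et al., 2009). The exponential cost comes from fixing the summary of the pilot in advance.

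**Scope of the bounds.** The results are asymptotic in the number of days or time slots and give no numerical bound for $n=7$. They concern population moments. The worst response may depend on the features and need not arise from a model of rider behaviour. In the range of Proposition 2, the leading constant is exact for $D_n$, but for the tilt it is determined only within the factor two of Eq. (2).

## 4 Related work

The correction is an information projection (Csiszár, 1975), as in entropy balancing (Hainmueller, 2012). Wu et al. (2026, Proposition 3) show that a payoff outside the affine span of given features has a nonzero synthetic term. They do not bound that term from below over all feature choices. Straszak and Vishnoi (2019) study the sensitivity of the projection to errors in the moments, which are exact here.

Approximating thresholds from a small linear space is a classical problem in learning theory. Under a product law, polynomially many features give any fixed $L^2$ accuracy (Kalai et al., 2008; Blais et al., 2010). By Cauchy–Schwarz, this covers responses of bounded $\chi^2$ divergence. The $L^1$ lower bounds of Dachman-Soled et al. (2015) are likewise polynomial for thresholds at fixed accuracy. Uniform approximation, which corresponds to unrestricted responses, needs exponentially many features (Razborov, 2003; Klivans and Sherstov, 2010). Bounded independence fools halfspaces (Diakonikolas et al., 2010), but that theorem compares a law with the product law itself. Here both laws may differ from it.

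The exponent $\sqrt n$ also appears for majority with a gap (Nayak and Wu, 1999), where the approximation is uniform and no relative-entropy constraint is imposed. Our averaging over windows is in the spirit of the pattern matrix method (Sherstov, 2011). The use of the maximum principle follows Borwein et al. (1999) and Moitra and Saks (2013). The upper bound uses the standard passage from a bounded factorization to low approximate rank (Lee and Shraibman, 2009). That a distant small mass can reset a third moment at little cost in entropy is familiar from Cover and Thomas (2006, Section 12.3).

## 5 Conclusion

For i.i.d. no-offer days and a response bounded only in relative entropy, pre-specified moments reach a limit early. As $n$ grows, no $\exp(o(\sqrt n))$ of them determine the worst award probability better than a mean and a variance determine a perturbed normal tail. For small responses they improve the bound of Wu et al. by at most about 40%. A small fixed error on all windows takes $\exp(\Theta(\sqrt n))$ moments, unless the response is restricted further or the features are selected from the pilot.

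## References

- A. Ahmadi-Javid and A. Pichler. An analytical study of norms and Banach spaces induced by the entropic value-at-risk. *Mathematics and Financial Economics*, 2017.
- E. Blais, R. O'Donnell and K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning*, 2010.
- P. Borwein, T. Erdélyi and G. Kós. Littlewood-type problems on $[0,1]$. *Proceedings of the London Mathematical Society*, 1999.
- T. Cover and J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.
- D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan and K. Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. *SODA*, 2015.
- S. Della Pietra, V. Della Pietra and J. Lafferty. Inducing features of random fields. *IEEE TPAMI*, 1997.
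- I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio and E. Viola. Bounded independence fools halfspaces. *SIAM Journal on Computing*, 2010.
- J. Hainmueller. Entropy balancing for causal effects. *Political Analysis*, 2012.
- A. Kalai, A. Klivans, Y. Mansour and R. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 2008.
- A. Klivans and A. Sherstov. Lower bounds for agnostic learning via approximate rank. *Computational Complexity*, 2010.
- T. Lee and A. Shraibman. An approximation algorithm for approximation rank. *CCC*, 2009.
- A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.
- A. Nayak and F. Wu. The quantum query complexity of approximating the median and related statistics. *STOC*, 1999.
- A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 2003.
- A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 2011.
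- D. Straszak and N. Vishnoi. Maximum entropy distributions: bit complexity and stability. arXiv:1711.02036, 2019.
- L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
- Z. Wu, C. Zhu, W. Nie et al. A general framework for budgeted threshold incentives on request. arXiv:2609.29724, 2026.

## A The dual norm of the relative-entropy ball

**Setting.** Plain expectations refer to $p_0$ or, after a passage to the limit, to the limiting law. The standard normal density and distribution function are $\gamma$ and $\Phi$. Unless a subscript says otherwise, constants $C$ depend only on $\nu$ and $A$.

Let $g$ be a random variable on a space with law $\mu$, with $\mathbb Ee^{c|g|}<\infty$ for some $c>0$. We use the Gibbs variational principle

$$\log\mathbb Ee^g=\sup_R\{\mathbb E_Rg-\mathrm{KL}(R\Vert\mu)\}$$

and its standard dual form (see Ahmadi-Javid and Pichler, 2017),

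$$\sigma(g):=\sup_{\mathrm{KL}(R\Vert\mu)\le A}\mathbb E_Rg=\inf_{\beta>0}\frac{A+\log\mathbb Ee^{\beta g}}{\beta}.\tag{3}$$

Put $N(g)=\sigma(g)+\sigma(-g)$. This seminorm depends only on the law of $g$ and vanishes exactly on constants.

**Lemma 1 (Properties of $N$).** *For variables with an exponential moment:*

*(a) If $V$ is a finite-dimensional space, the supremum of $|\mathbb E_Rg-\mathbb E_{R'}g|$ over laws in the ball that agree on $V$ equals $\inf_{v\in V}N(g-v)$.*

*(b) If $\mathbb Ev=0$ and $N(v)\le3$, then $\mathbb Ee^{A|v|/3}\le2e^A$.*

*(c) If $g_n\to g$ in law and $\sup_n\mathbb Ee^{c|g_n|}<\infty$, then $N(\mathbb E[g\mid\mathcal G])\le\liminf N(g_n)$ for every sub-$\sigma$-field $\mathcal G$.*

*(d) If the $g_n$ are uniformly bounded and tend to a constant in probability, then $N(g_n)\to0$.*

*Proof.* (a) Let $\phi$ be a basis of $V$. The set $\mathcal C$ of vectors $(\mathbb E_R-\mathbb E_{R'})(g,\phi)$ is bounded, convex and symmetric. Its relative interior therefore contains zero, so closing $\mathcal C$ does not change the supremum. By the minimax theorem, that supremum is

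$$\max_{(y_0,y)\in\overline{\mathcal C}}\inf_\lambda\,(y_0-\lambda^\top y)=\inf_\lambda N(g-\lambda^\top\phi).$$

(b) Both $\sigma(v)$ and $\sigma(-v)$ lie in $[0,3]$. If $k=\mathrm{KL}(R\Vert\mu)>A$, the mixture $(A/k)R+(1-A/k)\mu$ lies in the ball. Hence $|\mathbb E_Rv|\le3\max\{1,k/A\}$ for every $R$. The variational principle gives $\log\mathbb Ee^{\pm Av/3}\le A$.

(c) Conditioning cannot increase $\sigma$, by Eq. (3) and Jensen's inequality. It remains to show $\sigma(g)\le\liminf\sigma(g_n)$. Take near-minimizers $\beta_n$ in Eq. (3) and a subsequence with $\beta_n\to\beta\in[0,\infty]$.

The objective is at least $A/\beta_n+\mathbb Eg_n$, and $\sigma(g_n)$ is bounded, so $\beta>0$. For finite $\beta$, apply Fatou's lemma. For $\beta=\infty$, note that $B^{-1}\log\mathbb Ee^{Bg_n}$ increases with $B$. Fatou's lemma then gives $\liminf\sigma(g_n)\ge\sigma(g)-A/B$ for every $B$.

(d) Eq. (3) gives $\limsup N(g_n)\le2A/\beta$ for every $\beta$. ∎

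## B What a small feature space sees in a random window

Fix $\kappa\in(0,\frac12]$ and put $r=\sqrt\kappa/(2b)$. For a window $W$, define

$$w_i=\frac{\mathbf 1\{i\in W\}-\kappa}{\sqrt{\kappa(1-\kappa)}},\qquad T_n=\frac1{\sqrt n}\sum_i\xi_i,\qquad X_n=\frac1{\sqrt n}\sum_iw_i\xi_i .$$

If $|W|/n\to\kappa$, then $n^{-1}\sum w_i\to0$ and $n^{-1}\sum w_i^2\to1$. By the central limit theorem,

$$(T_n,X_n,Y_W)\to\bigl(T,\ X,\ \sqrt\kappa\,T+\sqrt{1-\kappa}\,X\bigr)\tag{4}$$

in law, with $T$ and $X$ independent standard normals.

**Lemma 2 (Growth bound).** *Let $V_n$ be spaces of functions of the trajectory with $\dim V_n\le d_n+1$ and $\limsup n^{-1/2}\log d_n\le s$. There are windows $W_n$, with $|W_n|/n\to\kappa$, that have the following property.*

*Let $v_n\in V_n$ satisfy $\mathbb Ev_n=0$ and $N(v_n)\le3$, and let $(v,T,X)$ be a subsequential limit in law of $(v_n,T_n,X_n)$. For every rational $a$ there is an entire function $f_a$ such that, for $u\in\mathbb R$ and $x\in\mathbb C$,*

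$$f_a(iu)=e^{u^2/2}\,\mathbb E\bigl[v\,e^{iaT+iuX}\bigr],\qquad |f_a(x)|\le C(1+|x|)^2e^{s|x|/r}.\tag{5}$$

*If $d_n=o(n)$, then also $f_0'(0)=f_0''(0)=0$.*

*Proof. Step 1: the window.* Write $w^S=\prod_{i\in S}w_i$ and $\xi^S=\prod_{i\in S}\xi_i$. For a function $g$ put

$$c_{a,j}(g)=\sum_{|S|=j}w^S\,\mathbb E\bigl[g\,e^{iaT_n}\xi^S\bigr].$$

Place each day in $W$ independently with probability $\kappa$. The $w^S$ are then orthonormal, and the $\xi^S$ are orthonormal under $p_0$. Bessel's inequality gives

$$\mathbb E_W\sum_j|c_{a,j}(g)|^2=\sum_S\bigl|\mathbb E[g\,e^{iaT_n}\xi^S]\bigr|^2\le\mathbb Eg^2 .$$

Let $(g_l)$ be an orthonormal basis of $V_n$, and list the rationals as $a_1,a_2,\dots$. By Markov's inequality, with probability at least $\frac12$,

$$\sum_k2^{-k}\sum_{l,j}|c_{a_k,j}(g_l)|^2\le2(d_n+1).$$

With probability tending to one, $\bigl||W|-\kappa n\bigr|\le n^{2/3}$. For large $n$, fix $W_n$ with both properties. Lemma 1(b) bounds $\mathbb Ev_n^2$, so Cauchy–Schwarz gives

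$$\sum_j|c_{a,j}(v_n)|^2\le C_a\,d_n .\tag{6}$$

*Step 2: two bounds on one polynomial.* Fix $a$, put $L=r\sqrt n$, and define

$$F_n(x)=\mathbb E\Bigl[v_n\,e^{iaT_n}\prod_i\Bigl(1+\frac{xw_i\xi_i}{\sqrt n}\Bigr)\Bigr]=\sum_jc_{a,j}(v_n)\Bigl(\frac x{\sqrt n}\Bigr)^j .$$

Since $r\le\frac12$, Eq. (6) gives $|F_n(x)|\le M_n:=\max\{1,2\sqrt{C_ad_n}\}$ on the complex disc $|x|\le L$.

For real $x\in[-L,L]$, every factor in the product is at least $\frac12$ and has mean one. The product is thus the density of a product law $R_x$. Bounding each day's relative entropy by its $\chi^2$ divergence gives, for large $n$,

$$\mathrm{KL}(R_x\Vert p_0)\le\frac{x^2}{n}\sum_iw_i^2\le2x^2 .$$

By the variational principle and Lemma 1(b),

$$|F_n(x)|\le\mathbb E_{R_x}|v_n|\le\frac3A\,(2x^2+A+\log2)\le C(1+x^2),$$

where we take $C\ge1$.

*Step 3: the maximum principle.* On the upper half-disc of radius $L$, the function $F_n(x)/\{C(x+i)^2\}$ is analytic. Its modulus is at most $1$ on the diameter and at most $M_n$ on the arc. The bounded harmonic function

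$$h(x)=\frac2\pi\arg\frac{L+x}{L-x}$$

equals $0$ on the diameter and $1$ on the arc. The maximum principle therefore bounds the modulus by $M_n^{h(x)}$.

For $|x|\le L/2$ we have $h(x)\le\frac4\pi\operatorname{artanh}(|x|/L)\le2|x|/L$. The lower half-disc is treated with $(x-i)^2$. Hence

$$|F_n(x)|\le C(1+|x|)^2\exp\Bigl(\frac{2|x|\log M_n}{r\sqrt n}\Bigr),\qquad|x|\le L/2 .$$

Here $2\log M_n=\log d_n+O_a(1)$. By Montel's theorem, a further subsequence of $F_n$ converges locally uniformly to an entire function $f_a$ that obeys the bound in Eq. (5).

*Step 4: the limit.* For fixed real $u$,

$$\prod_j\Bigl(1+\frac{iuw_j\xi_j}{\sqrt n}\Bigr)=\exp\Bigl(iuX_n+\frac{u^2}{2n}\sum_jw_j^2\xi_j^2+O(n^{-1/2})\Bigr).$$

This quantity is uniformly bounded, and $n^{-1}\sum w_j^2\xi_j^2\to1$ in probability. The $v_n$ are uniformly integrable by Lemma 1(b), which gives the identity in Eq. (5).

Finally, Eq. (6) gives $|F_n'(0)|^2\le C_ad_n/n$ and $|F_n''(0)|^2\le4C_ad_n/n^2$. Both tend to zero when $d_n=o(n)$. ∎

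**Lemma 3 (Reduction to the normal limit).** *Suppose $\limsup n^{-1/2}\log d_n\le s$. For every $\kappa\in(0,\frac12]$ and $t\in\mathbb R$ there is a triple $(v,T,X)$ that satisfies the conclusions of Lemma 2 and $\mathbb Ee^{A|v|/3}\le2e^A$, and for which*

$$N\Bigl(\mathbb E\bigl[\mathbf 1\{\sqrt\kappa\,T+\sqrt{1-\kappa}\,X\ge t\}-v\ \big|\ \mathcal G\bigr]\Bigr)\le\liminf_nD_n(d_n)\tag{7}$$

*for every sub-$\sigma$-field $\mathcal G$.*

*Proof.* Choose features whose ambiguity is at most $D_n+1/n$. Let $V_n$ be their span together with the constants, and take $W_n$ from Lemma 2. Put $I_n=\mathbf 1\{Y_{W_n}\ge t\}$.

Lemma 1(a) gives a centred $v_n\in V_n$ with $N(I_n-v_n)\le D_n+2/n$. Since $N(I_n)\le1$ and $D_n\le1$, we have $N(v_n)\le3$ for $n\ge2$. By Lemma 1(b), the triples $(v_n,T_n,X_n)$ are tight. Pass to a subsequence that attains the lower limit and converges in law. Then apply Eq. (4), Fatou's lemma and Lemma 1(c). ∎

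## C Proof of Proposition 1

Let $X$ be standard normal. By Lemma 1(a),

$$G_j(A)=\sup_t\ \inf_{\deg q\le j}N\bigl(\mathbf 1\{X\ge t\}-q(X)\bigr).\tag{8}$$

This is positive, because $N$ is a norm modulo constants and an indicator is not a polynomial.

**Lower bounds in (i) and (ii).**

*Step 1: Liouville's theorem.* Apply Lemma 3 with $s=0$. By Eq. (5), $f_0$ is entire with quadratic growth, so $f_0(x)=\alpha_0+\alpha_1x+\alpha_2x^2$. Put

$$q(x)=\alpha_0+\alpha_1x+\alpha_2(x^2-1).$$

Then $\mathbb E[q(X)e^{iuX}]=e^{-u^2/2}f_0(iu)=\mathbb E[ve^{iuX}]$ for all $u$. By uniqueness of Fourier transforms, $\mathbb E[v\mid X]=q(X)$. If $d_n=o(n)$, then $q$ is constant.

*Step 2: sparse windows.* Let $g_\kappa(x)=\Pr(\sqrt\kappa\,T+\sqrt{1-\kappa}\,x\ge t)$. Take $\mathcal G$ generated by $X$ in Eq. (7). With $j=0$ in case (i) and $j=2$ in case (ii), the triangle inequality gives

$$\inf_{\deg q\le j}N\bigl(\mathbf 1\{X\ge t\}-q(X)\bigr)\le\liminf_nD_n+N\bigl(\mathbf 1\{X\ge t\}-g_\kappa(X)\bigr).$$

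The last term tends to zero as $\kappa\to0$, by Lemma 1(d). Taking the supremum over $t$ gives $\liminf D_n\ge G_j(A)$.

**Upper bound in (i).** Every nonconstant award indicator has the law of $\mathbf 1\{X\ge t\}$ for some $t$. Its seminorm is therefore at most $G_0(A)$, and $D_n(d)\le G_0(A)$ for all $n$ and $d$.

**Upper bound in (ii).**

*Step 1: the features.* Use all monomials in $\xi_1,\dots,\xi_n$ of degree at most $\lfloor\log d/\log(n+1)\rfloor$. There are at most $d$ of them, and the degree tends to infinity.

Take any sequence of requests $(W_n,t_n)$, and write $m=|W_n|$ and $Y=Y_{W_n}$. By Lemma 1(a), we must bound the distance in $N$ from the award indicator to the span of the features. We may pass to subsequences.

If $m$ stays bounded, the indicator is a polynomial of bounded degree in $Y$, so the distance is eventually zero. If $|t_n|\to\infty$, the distance tends to zero by Lemma 1(d). It remains to treat $m\to\infty$ and $t_n\to t\in\mathbb R$.

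*Step 2: a damped quadratic.* Fix $\eta>0$. By Eqs. (3) and (8), there are a quadratic $q$ and numbers $\beta_\pm>0$ with

$$\sum_\pm\frac{A+\log\mathbb E\exp\{\pm\beta_\pm(\mathbf 1\{X\ge t\}-q(X))\}}{\beta_\pm}\le G_2(A)+\eta .\tag{9}$$

Both expectations are finite. Hence $\mp\beta_\pm q(y)\le c_0+c_1y^2$ for some $c_0\ge0$ and $0<c_1<\frac12$. Choose $c_1<c_2<c_3<\frac12$.

Since $\log\mathbb Ee^{\lambda\xi_1}=\lambda^2/2+O(|\lambda|^3)$, Chernoff's bound gives a $\delta\in(0,1)$ such that

$$\Pr(|Y|\ge y)\le2e^{-c_3y^2}\qquad\text{for }0\le y\le\delta\sqrt m .$$

Hoeffding's inequality gives $\Pr(|Y|\ge y)\le2e^{-y^2/(2b^2)}$ for all $y\ge0$. Fix $k$ with $(1-\delta^2/b^2)^k\le1/(2b^2)$, and put

$$\chi=\Bigl(1-\frac{Y^2}{b^2m}\Bigr)^k\in[0,1],\qquad v_n=\chi\,q(Y).$$

The degree of $v_n$ is fixed, so it eventually lies in the span.

*Step 3: convergence.* We have $\mp\beta_\pm v_n\le c_0+c_1\chi Y^2$. On the event $\{|Y|>\delta\sqrt m\}$ we also have $c_2\chi Y^2\le Y^2/(4b^2)$. The two tail bounds therefore keep $\mathbb Ee^{c_2\chi Y^2}$ bounded. Since $c_2>c_1$, the variables $e^{\mp\beta_\pm v_n}$ are uniformly integrable.

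By the central limit theorem, the exponential moments of $\mathbf 1\{Y\ge t_n\}-v_n$ converge to those in Eq. (9). Thus

$$\limsup N(\mathbf 1\{Y\ge t_n\}-v_n)\le G_2(A)+\eta,$$

and $\eta$ was arbitrary.

**(iii) Small responses.**

*Step 1: lower bounds.* Let $h$ be bounded, odd and nonzero. The laws with densities $(1\pm\delta h)\gamma$ have relative entropy $\frac12\delta^2\,\mathbb Eh^2+O(\delta^3)$. Their masses on $[0,\infty)$ differ by $\delta\,\mathbb E[h(X)\operatorname{sign}X]$. Taking $h=\operatorname{sign}$ gives $G_0(A)\ge(1-o(1))\sqrt{2A}$.

Next take $h(x)=\operatorname{sign}x-c_M\,x\mathbf 1\{|x|\le M\}$, with $c_M$ chosen so that $\mathbb E[Xh(X)]=0$. The two laws then share their first two moments. As $M\to\infty$, both $\mathbb Eh^2$ and $\mathbb E[h(X)\operatorname{sign}X]$ tend to $1-2/\pi$. Letting $A\to0$ and then $M\to\infty$ gives

$$G_2(A)\ge(1-o(1))\sqrt{2A(1-2/\pi)} .$$

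Eq. (2) now yields both lower bounds, and also the upper bound under (i).

*Step 2: upper bound under (ii).* Use the monomial features above. Windows of bounded length are priced exactly, so let $m\to\infty$. Put

$$g=\mathbf 1\{Y\ge t\}-(1-\Phi(t))-\gamma(t)Y .$$

The tilt $Q$ matches the daily means, so its error on this request is $\mathbb E_Pg-\mathbb E_Qg$. Let $R=(P+2Q)/3$, which lies in $\mathcal P_A$.

The elementary inequality $3(x-1)^2\le(2x+4)(x\log x-x+1)$ for $x\ge0$ gives $\sum_z(P-Q)^2/R\le2\,\mathrm{KL}(P\Vert Q)$. By Cauchy–Schwarz and Eq. (1),

$$(\mathbb E_Pg-\mathbb E_Qg)^2\le2A\,\mathbb E_Rg^2\le2A\,\sigma(g^2).$$

Since $g^2\le2+Y^2$, Hoeffding's inequality bounds $\mathbb Ee^{g^2/(4b^2)}$ uniformly. For small $A$, taking $\beta=\sqrt A$ in Eq. (3) therefore gives $\sigma(g^2)\le\mathbb Eg^2+C\sqrt A$. By the central limit theorem, uniformly in $t$,

$$\mathbb Eg^2\to\Phi(t)(1-\Phi(t))-\gamma(t)^2 .$$

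This limit is even in $t$, and its derivative $\gamma(t)\{1-2\Phi(t)+2t\gamma(t)\}$ is nonpositive for $t\ge0$. Its maximum is thus $(1-2/\pi)/4$, attained at $t=0$. Hence

$$\limsup e_n(d)^2\le(1-2/\pi)A/2+CA^{3/2}.\qquad∎$$

## D Proof of Proposition 2 and Corollary 1

**Lower bound.**

*Step 1: high frequencies are absent.* Apply Lemma 3 with $\kappa=\frac12$ and $t=0$. Put $Y=(T+X)/\sqrt2$, $g(y)=\mathbb E[v\mid Y=y]$ and $H=g\gamma$. Taking $a=u=\omega/\sqrt2$ in Eq. (5) gives

$$|\widehat H(\omega)|=\bigl|\mathbb E[ve^{i\omega Y}]\bigr|\le C(1+|\omega|)^2e^{-\omega^2/4+s|\omega|/r}.$$

This holds on a dense set of $\omega$, and hence everywhere by continuity. For $|\omega|\ge\Omega:=8s/r$, the right side is at most $C(1+|\omega|)^2e^{-\omega^2/8}$. In particular, $H$ has a continuously differentiable version.

*Step 2: a derivative bound.* Fix a Schwartz function $k$ with $0\le\widehat k\le1$ and $\widehat k=1$ on $[-1,1]$, and let $k_\Omega(y)=\Omega k(\Omega y)$. By Step 1 and Fourier inversion, $H-H*k_\Omega$ and its derivative are bounded by $C$.

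The exponential moment of $v$ gives $(\mathbb E|g(Y)|^\ell)^{1/\ell}\le C\ell$ for $\ell\ge2$. By Hölder's inequality and $\gamma\le1$, for $j=0,1$,

$$|(H*k_\Omega)^{(j)}(y)|=\bigl|\mathbb E[g(Y)k_\Omega^{(j)}(y-Y)]\bigr|\le C\ell\,\Omega^{j+1/\ell}.$$

For large $s$, take $\ell=\log\Omega$. Dividing $H$ by $\gamma$ gives $|g'|\le C\Omega\log\Omega$ on $[-1,1]$.

*Step 3: mass on either side of the threshold.* Put

$$\rho=\frac1{\Omega\log^2\Omega},\qquad\eta=\frac A{\log\{1/\Pr(0\le Y\le\rho)\}}=(1+o(1))\frac A{\log s}.$$

Let $R_+$ mix the standard normal law, with weight $1-\eta$, and its conditional law on $[0,\rho]$, with weight $\eta$. Define $R_-$ in the same way with $[-\rho,0)$. By convexity, both have relative entropy at most $A$.

By Step 2, $g$ varies by at most $C/\log\Omega$ on $[-\rho,\rho]$. Taking $\mathcal G$ generated by $Y$ in Eq. (7) gives

$$\liminf_nD_n\ge(\mathbb E_{R_+}-\mathbb E_{R_-})\bigl(\mathbf 1\{Y\ge0\}-g(Y)\bigr)\ge\eta\Bigl(1-\frac C{\log\Omega}\Bigr).$$

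**Upper bound.** Now put $\Omega=s/(3b\sqrt K)$. It suffices to consider thresholds that are values of $Y_W$, so $|t|\le b\sqrt n$. Include as features the indicators of all requests with $|W|<\Omega^2$. For fixed $s$ their number is polynomial in $n$. It remains to treat $m=|W|\ge\Omega^2$.

*Step 1: smoothing.* Let $k(y)=(1-\cos y)/(\pi y^2)$. This is an even probability density with Fourier transform $(1-|\omega|)_+$, and $\int_\lambda^\infty k\le1/\lambda$. Define

$$J_t(y)=(\mathbf 1_{[t,n]}*k_\Omega)(y)=\int_{-\Omega}^{\Omega}c_t(\omega)e^{i\omega y}\,d\omega,$$

where $|c_t|\le n$ for large $n$. Put $\lambda=\log^2\Omega$ and $E=\{|Y_W-t|\le\lambda/\Omega\}$. Since $|Y_W|\le b\sqrt n$, the endpoint $n$ contributes an error that tends to zero uniformly. Hence

$$|\mathbf 1\{Y_W\ge t\}-J_t(Y_W)|\le\tfrac12\mathbf 1_E+1/\lambda+o_n(1).$$

The Berry–Esseen theorem and $m\ge\Omega^2$ give $p_0(E)\le C\lambda/\Omega$. Taking $\beta=\log\Omega-3\log\log\Omega$ in Eq. (3) yields

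$$N\bigl(\mathbf 1\{Y_W\ge t\}-J_t(Y_W)\bigr)\le\frac{A+C/\log\Omega}{\beta}+\frac2\lambda+o_n(1).\tag{10}$$

Apart from $o_n(1)$, the right side is $(1+o(1))A/\log s$.

*Step 2: a bounded factorization.* Put $\tau=\Omega b\sqrt{K/n}$. Let $\mathbf e_{z_i}\in\mathbb R^K$ be the unit vector that marks the value of day $i$, and define

$$\mathbf x(z)=\bigotimes_{i=1}^n\bigl(1,\sqrt\tau\,\mathbf e_{z_i}\bigr),\qquad|\mathbf x(z)|^2\le e^{\tau n}.$$

Let $\Delta_\omega\in\mathbb C^K$ list the values of $e^{i\omega\xi/\sqrt m}-1$ over the $K$ values of $\xi$. Then $|\Delta_\omega|^2\le Kb^2\omega^2/m$. Let $\mathbf y_{W,\omega}$ be the tensor product whose $i$th factor is $(1,\Delta_\omega/\sqrt\tau)$ for $i\in W$ and $(1,0)$ otherwise. For $|\omega|\le\Omega$,

$$\mathbf y_{W,\omega}^\top\mathbf x(z)=e^{i\omega Y_W},\qquad|\mathbf y_{W,\omega}|^2\le e^{Kb^2\Omega^2/\tau}.$$

Integrate against $c_t$ and take real parts. This gives a real vector $\mathbf y$, depending on the request, with

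$$\mathbf y^\top\mathbf x(z)=J_t(Y_W),\qquad|\mathbf y|\,|\mathbf x(z)|\le\Gamma:=2\Omega n\,e^{\Omega b\sqrt{Kn}}=2\Omega n\,e^{s\sqrt n/3}.$$

*Step 3: random projection.* Draw $d'=\lceil n^4\Gamma^2\rceil$ independent standard Gaussian vectors $\mathbf g_j$, and set $\phi_j(z)=\mathbf g_j^\top\mathbf x(z)$. Each product $(\mathbf g_j^\top\mathbf y)\phi_j(z)$ has mean $J_t(Y_W)$ and sub-exponential norm at most $C\Gamma$. By Bernstein's inequality, their average is within $1/n$ of that mean except with probability $2e^{-cn^2}$, for an absolute $c>0$.

There are at most $(2K^2)^n$ pairs of a request and a trajectory. For large $n$, one draw therefore works for all of them. Fix that draw. Every $J_t(Y_W)$ is then within $1/n$ of the span of the features in the supremum norm.

The total number of features is $e^{2s\sqrt n/3}$ times a polynomial in $n$, which is eventually at most $d$. Lemma 1(a) and Eq. (10) complete the proof. ∎

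**Proof of Corollary 1.** Suppose $\log d_n^\star(\varepsilon)=o(\sqrt n)$ along a subsequence. Proposition 1(ii) and Eq. (2) then give $e_n(d_n^\star)\ge G_2(A)/2-o(1)>\varepsilon$ along it, a contradiction. Proposition 2, with a large fixed $s$, gives $\log d_n^\star(\varepsilon)=O(\sqrt n)$.

For the dependence on $\varepsilon$, note that $e_n$ and $D_n$ are nonincreasing in $d$. At $d=\lfloor e^{s\sqrt n}\rfloor$, the limit points of $e_n$ lie between $(\frac12-o(1))A/\log s$ and $(1+o(1))A/\log s$. Those of the midpoint error $D_n/2$ equal $(\frac12+o(1))A/\log s$. Solving for $s$ gives the stated ranges. ∎
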